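# Writing on Fading Paper: the Wideband Rayleigh Capacity to Within a Vanishing Term

Claude

*Autonomous unpublished manuscript*

## Abstract

A channel with $W$ bands, fixed average power $P$, and Rayleigh fading that is i.i.d. over time and frequency is studied. The transmitter knows all current gains and the receiver knows none. Borade and Zheng stated that its capacity is asymptotic to $P\ln W$, as it is when the receiver also has channel state information (CSI). We show that this statement is incorrect. As $W\to\infty$, the capacity in nats per unit time is

$$\frac P4\left[\ln W-2\sqrt{\frac{\ln W}{\pi}}+\frac32\ln(\pi\ln W)-\ln\ln\ln W+\frac1\pi-\frac12\right]+o(1).$$

The capacity with non-causal transmitter CSI is found to the same accuracy. It is larger by $\frac P4\ln\frac{2e\ln\ln W}{P}+o(1)$.

## 1 Introduction

The channel of this paper has $W$ frequency bands. At time $i$, band $k$ produces

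$$Y_k[i]=H_k[i]X_k[i]+Z_k[i],\qquad 1\le k\le W.$$

All gains $H_k[i]$ and noises $Z_k[i]$ are independent $\mathcal{CN}(0,1)$ variables. Averaged over the message and the gains, the input must satisfy

$$\sum_{k=1}^W \mathbb E|X_k[i]|^2\le P\qquad\text{for every } i.$$

The receiver sees only the outputs. With *causal* CSI, the transmitter learns all $W$ gains of time $i$ before choosing the inputs of time $i$. With *non-causal* CSI, it knows the gains of the whole codeword in advance. The capacities, in nats per unit time under vanishing average error probability, are $C(W,P)$ and $C_{\rm nc}(W,P)$. Throughout, $P>0$ is fixed and $W\to\infty$.

Shannon [1] treated causal CSI by coding over mappings from states to inputs. For non-causal CSI, Gel'fand and Pinsker [2] gave each message many candidate codewords and let the state select one. Liu and Viswanath [3] developed a wideband version of this selection.

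For wideband fading without transmitter CSI, the capacity tends to $P$ whether or not the receiver knows the gains [4]. With CSI at both ends, water-filling is optimal [5] and gives $(1+o(1))P\ln W$ for Rayleigh fading [6]. Kramer [7] computes achievable rates for many intermediate kinds of CSI.

The closest work is by Borade and Zheng [8]. Their Theorem 1 states that $C(W,P)\sim P\ln W$, so that receiver CSI makes no first-order difference. The corresponding low-SNR claim appears in [6]. Their proof, however, uses a duty cycle larger than one (Section 4.2). We know of no earlier correction, and of no earlier converse that separates this channel from the full-CSI channel at first order.

We determine both capacities up to an additive $o(1)$. Put

$$\Gamma(t)=\frac14\left[t-2\sqrt{\frac t\pi}+\frac32\ln(\pi t)+\frac1\pi-\frac12\right].$$

Theorems 1 and 2 state that

$$C(W,P)=P\,\Gamma(\ln W)-\frac P4\ln\ln\ln W+o(1),\tag{1}$$

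$$C_{\rm nc}(W,P)=P\,\Gamma(\ln W)+\frac P4\ln\frac{2e}{P}+o(1).\tag{2}$$

For this channel, three conclusions follow.

- Receiver CSI multiplies the wideband capacity by four.
- Causal and non-causal CSI give the same first three terms, but the difference between their capacities is unbounded.
- One bit of transmitter CSI per gain attains the leading term (Remark 1).

Section 2 gives the coding scheme and its rate. Section 3 proves the matching converse. Section 4 treats non-causal CSI and returns to the argument of [8]. Two lemmas on scalar integrals are proved in the appendix.

## 2 A capacity achieving scheme

Write $G=|H|^2$, which is exponential with mean one, and $V=HX$. By inverting the channel, as in [5], the transmitter can produce any received signal $V$ at energy $|V|^2/G$. Our scheme draws a list of sparse received signals and, in the manner of [2, 3], sends one that is cheap for the present gains.

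We first fix parameters that the converse will also use. Given a small $p>0$ and a constant $\eta\ge0$, define $a>1$, $b$, $\gamma$ and $g_0$ by

$$p=\sqrt{\frac{4\pi}{e}}\;a\,e^{-a^2},\qquad ab=a^2-\frac a{\sqrt\pi}+\frac12\ln\frac{\pi a^2}2+\eta,\qquad \gamma=\frac{b^2}4,\qquad g_0=\frac{ab}2 .\tag{3}$$

Here $p$ will be the density of pulses, $a$ their received amplitude, and $g_0$ the gain near which they are sent.

With $t=\ln(1/p)\to\infty$, we have

$$a^2=t+\tfrac12\ln(4\pi t)-\tfrac12+o(1),\qquad b^2=a^2-\frac{2a}{\sqrt\pi}+\frac1\pi+\ln\frac{\pi a^2}2+2\eta+o(1).$$

Hence $\gamma=\Gamma(t)+\eta/2+o(1)$. In particular, whenever $|\ln(Wp)|=O(\ln\ln W)$,

$$\gamma=\Gamma(\ln W)-\tfrac14\ln(Wp)+\tfrac\eta2+o(1).\tag{4}$$

Let $\phi(y)=\pi^{-1}e^{-|y|^2}$. A pulse of amplitude $a$ and uniform phase gives the output density $\phi(y)e^{-a^2}I_0(2a|y|)$, where $I_0$ is the modified Bessel function. Define

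$$\Lambda(y)=\ln\left(p\,e^{-a^2}I_0(2a|y|)\right).$$

**Lemma 1.** *Let $Z\sim\mathcal{CN}(0,1)$ have real part $Z_1$. As $a\to\infty$:*

*(a)* $\mathbb E\ln(1+e^{\Lambda(a+Z)})=a/\sqrt\pi+o(1)$.

*(b)* $\mathbb E\ln(1+e^{\Lambda(Z)})=(\frac12+o(1))\,p$.

*(c) Uniformly for $|s|\le a/2$,*

$$\mathbb E\ln(1+e^{\Lambda(a+s+Z)})\ge as+a\,\mathbb E|s+Z_1|-O\big((1+|s|)/a\big).$$

The scheme works on a *frame* of $m$ coordinates whose gains are known together. An active frame contains $n$ pulses. Use (3) with $p=n/m$ and $\eta=0$, and assume that $n\to\infty$ and $n\le(\ln a)^3$.

**Good sets.** Let $\mathcal J=[g_0-na,\,g_0+na]$, and define $\kappa$ by

$$e^{-\kappa}=\mathbb E\left[e^{-g_0^2/G}\mathbf 1\{G\in\mathcal J\}\right]=e^{-ab}\int_{\mathcal J}e^{-(g-g_0)^2/g}\,dg .$$

The integral is asymptotic to $\sqrt{\pi a^2/2}$, so

$$\kappa=a^2-a/\sqrt\pi+o(1).\tag{5}$$

For a set of $n$ coordinates, let $\Sigma$ be the sum of $g_0^2/G_k$ over the set. Placing pulses on it takes energy $\Sigma/\gamma$.

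If all its gains lie in $\mathcal J$, then $|\Sigma-ng_0|\le2n^2a$. The expectation of $e^{-\Sigma}$ restricted to this event is $e^{-n\kappa}$. Cover the range of $\Sigma$ by at most $5n^2a$ unit intervals, and let $(x-1,x]$ be the one that contributes most to this expectation.

Call the set *good* if its gains lie in $\mathcal J$ and $\Sigma\in(x-1,x]$. The probability $\theta$ of being good, and the energy bound $x/\gamma$, satisfy

$$\theta\ge\frac{e^{x-n\kappa}}{14n^2a},\qquad \frac x\gamma=(2+o(1))\,n.\tag{6}$$

**A random list contains a good set.** Draw $K=\lceil n/\theta\rceil$ independent uniform $n$-subsets of the frame. Two of them share at least $i$ coordinates with probability at most $(np)^i$.

Suppose that two sets share exactly $i$ coordinates and the first is good. Each shared coordinate contributes at least $\sigma=g_0^2/(g_0+na)$ to $\Sigma$. By Markov's inequality applied to the other $n-i$ gains, the second set is good with conditional probability at most

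$$e^{x-i\sigma-(n-i)\kappa}\le14n^2a\,\theta\,e^{i(\kappa-\sigma)}.$$

Disjoint sets are good independently. Since $np\,e^{\kappa-\sigma}=e^{-(1/2+o(1))a^2}$, two members of the list are both good with probability at most

$$\theta^2\Big[1+14n^2a\sum_{i\ge1}(np\,e^{\kappa-\sigma})^i\Big]=(1+o(1))\,\theta^2 .$$

The expected number of good members is $K\theta\ge n\to\infty$. By Chebyshev's inequality, one exists with probability $1-o(1)$.

**The strategy.** Let $U$ consist of the list, independent uniform phases for all its pulses, and an independent biased coin. If the coin shows heads and a good set exists, the transmitter produces the pulses of the first good set. Otherwise it is silent.

Let $S$ indicate that pulses are sent. The coin lets us give $\delta=\Pr(S=1)$ any value bounded away from one. The mean energy per frame is at most $\delta x/\gamma$.

The variable $U$ is independent of the gains, so it is the input of a memoryless channel whose output is the frame $Y$ [1]. Random coding achieves $I(U;Y)$ nats per frame.

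We will make the mean energy per unit time at most $P'=P(1-1/W)$. In a random codebook, the power at a given time is an average of exponentially many bounded independent terms, one per message. By Hoeffding's inequality, it is at most $P$ at every time with probability tending to one as the code length grows.

**The rate.** By symmetry, given $S=1$ the support of $V$ is a uniform $n$-subset and its phases are independent and uniform.

Compare this with sending a pulse independently in each coordinate with probability $p$. That input has output density $Q_0=\phi\,(1-p+e^\Lambda)$ per coordinate, and conditioning it on having $n$ pulses gives our input. By data processing,

$$D(P_{Y|S=1}\|Q_0^{\otimes m})\le-\ln\Pr\{\mathrm{Bin}(m,n/m)=n\}=O(\ln n).$$

Lemma 1 and (5) give

$$D(\phi(\cdot-a)\|Q_0)\ge a^2-\mathbb E\ln(1+e^{\Lambda(a+Z)})=\kappa-o(1),$$

$$D(\phi\|Q_0)\ge p-\frac{\mathbb E\ln(1+e^{\Lambda(Z)})}{1-p}=\left(\tfrac12-o(1)\right)p.$$

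Therefore

$$\begin{aligned}I(V;Y|S=1)&=nD(\phi(\cdot-a)\|Q_0)+(m-n)D(\phi\|Q_0)-D(P_{Y|S=1}\|Q_0^{\otimes m})\\&\ge n\kappa+n/2-o(n).\end{aligned}$$

Let $h$ be the binary entropy function. We have $I(V;Y)\ge\delta I(V;Y|S=1)$ and $I(V;Y|U)\le h(\delta)+\delta\ln K$. By (6), $\ln K\le n\kappa-x+\ln a+O(\ln n)$. Since $U\to V\to Y$ is a Markov chain,

$$I(U;Y)=I(V;Y)-I(V;Y|U)\ge\delta\left(x+\frac n2-\ln a-o(n)\right)-h(\delta).\tag{7}$$

For causal CSI, take

$$m=W,\qquad n=\lceil\ln\ln W\rceil,\qquad \delta=P'\gamma/x\sim P/(2n).$$

Then $n/2-\ln a=O(1)$, and (7) gives the rate $\gamma P-o(1)$. By (4), this is the right side of (1). Together with the converse in the next section, we obtain the main result.

**Theorem 1.** *For i.i.d. Rayleigh fading with causal transmitter CSI and no receiver CSI, and for every fixed $P>0$, as $W\to\infty$,*

$$C(W,P)=\frac P4\left[\ln W-2\sqrt{\frac{\ln W}{\pi}}+\frac32\ln(\pi\ln W)-\ln\ln\ln W+\frac1\pi-\frac12\right]+o(1).$$

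**Remark 1.** A threshold rule like that of [8] attains the leading term with one bit of CSI per gain. Fix $\zeta>0$, and arrange $w$ bands in $\sqrt w$ equal groups. The message selects a group. Energy $2+\zeta$ is sent in the first band of that group with $G\ge\frac12\ln w-\ln\ln w$. Such a band exists with probability at least $1-1/w$.

With probability tending to one, it is the only band with $|Y|^2>(1+\zeta/4)\ln w$. By Fano's inequality, one use conveys $(\frac12-o(1))\ln w$ nats. Running this on $\lceil P\rceil$ disjoint pieces of the band, each active with probability $P'/((2+\zeta)\lceil P\rceil)$, gives the rate $(1-o(1))P\ln W/(4+2\zeta)$.

**Remark 2.** The factor $1/4$ has an informal explanation. A pulse needs received energy about $\ln W$ to be located, and its position is then worth $\ln W$ nats. Insisting on a gain above $g$ spends $g$ of those nats on the choice of band. The yield per unit energy is $g(\ln W-g)/\ln W$, whose maximum is $\frac14\ln W$.

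## 3 Converse with causal transmitter CSI

We bound the two terms of $I(U;Y)=I(V;Y)-I(V;Y|U)$ separately. The first is bounded above with a reference output density, as in [9]. The main work is a lower bound on the second, which measures the output information spent on the transmitter's response to the fading.

Fix $\eta\in(0,1)$ in (3). Define

$$F(y)=\ln\left(1+e^{\Lambda(y)}+\frac pa\,\frac{2e^{|y|^2}}{(2+|y|^2)^2}\right),\qquad Q=\frac{\phi\,e^F}{1+p+p/a}.$$

Then $Q$ is a probability density. For $|v|=r$, put

$$d(r)=D(\phi(\cdot-v)\|Q)=r^2-\mathbb EF(r+Z)+\ln(1+p+p/a).\tag{8}$$

Call an amplitude $r$ *weak* if $r^2\le a$ and *strong* otherwise. Set

$$j(r)=\begin{cases}r^2,&r\text{ weak},\\ d(r)-d(0),&r\text{ strong},\end{cases}\qquad\quad T(g)=\frac1a+\sup_{r\text{ strong}}\left[j(r)-\frac{\gamma r^2}g\right].$$

**Lemma 2.** *We have $d(0)\le(\frac12+o(1))p$. For all sufficiently large $a$:*

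*(a)* $-d(0)\le j(r)\le\min\{r^2,\ a^2+3+2r\}$ *for all $r\ge0$.*

*(b)* $\mathbb Ee^{T(G)}\le e^{-\eta/2}$, *and* $e^{T(g)}\le e^g/a$ *for all $g>0$.*

The next lemma allows arbitrary dependence of the signal on the gains.

**Lemma 3.** *Let $G_1,\dots,G_m$ be i.i.d. exponential with mean one. Let $V\in\mathbb C^m$ be jointly distributed with them, with $\mathbb E\sum_k|V_k|^2/G_k<\infty$. Let $Y=V+Z$, where $Z$ has i.i.d. $\mathcal{CN}(0,1)$ entries and is independent of $(V,G)$. Put*

$$\Delta=\mathbb E\sum_{k=1}^m\left[j(|V_k|)-\frac{\gamma|V_k|^2}{G_k}\right]-I(V;Y),$$

*and let $\delta$ be the probability that some $|V_k|$ is strong. For all $a\ge a_0(\eta)$:*

*(a)* $\Delta\le me^{-2a^2}$.

*(b) If $m\le e^{2a^2}$, then* $\Delta\le-\delta(\ln a-3)+2me^{-2a^2}+a\,e^{1-a/600}$.

*Proof.* We compare $V$ with an independent copy $V'$, following an idea of Haussler and Opper [10]. Their Hellinger kernel is replaced by a truncated, asymmetric one. The symbol $\mathbb E'$ denotes expectation over $V'$ only. Put

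$$\epsilon=\frac1{200},\qquad \mu=\frac{\epsilon a}3,\qquad \chi(r)=\epsilon\min\{r^2,a\},\qquad \mu_r=\begin{cases}\mu,&r\text{ weak},\\1/a,&r\text{ strong}.\end{cases}$$

By Cauchy–Schwarz, $\mathbb E|V_k|<\infty$. Lemma 2(a) then shows that $\mathbb Ej(|V_k|)$ and $I(V;Y)\le\sum_k\mathbb Ed(|V_k|)$ are finite.

*Step 1: a test function.* For $|v|=r$, let

$$\omega(v,y)=\exp\min\left\{\mu_r,\ 2\,\mathrm{Re}\,\bar v(y-v)+\epsilon r^2\right\}.$$

We claim that

$$\mathbb E\ln\omega(v,v+Z)\ge0.\tag{9}$$

Let $\xi=2\,\mathrm{Re}\,\bar vZ\sim N(0,2r^2)$. For weak $r$ we have $\epsilon r^2/6\le\mu/2$, so

$$\min\{\mu,\xi+\epsilon r^2\}\ge \xi+\frac{\epsilon r^2}6-\left(\xi-\frac\mu2\right)^+\ge \xi+\frac{\epsilon r^2}6-\frac{\xi^2}{2\mu}.$$

The right side has mean $r^2(\epsilon/6-1/\mu)$, which is nonnegative for large $a$. For strong $r$, the inequality $u^+\le(2/\epsilon)e^{\epsilon u/2}$ gives

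$$\mathbb E\min\{1/a,\ \xi+\epsilon r^2\}\ge\frac1a-\frac4\epsilon e^{-\epsilon^2r^2/4}\ge0$$

for large $a$. This proves (9).

Bounding $\omega$ by each term of its minimum also gives, for $|v'|=s$,

$$\int\phi(y-v')\,\omega(v,y)\,dy\le\exp\min\{\mu_r,\ 2rs-(1-\epsilon)r^2\}.\tag{10}$$

*Step 2: reduction to a product.* Extend $\phi$ and $\omega$ to vectors as products, and write $\chi(V)=\sum_k\chi(|V_k|)$. Let $f(y)=\mathbb E'[\phi(y-V')e^{-\chi(V')}]$.

If $p_Y$ is the density of $Y$, then $f(Y)/p_Y(Y)=\mathbb E[e^{-\chi(V)}\mid Y]$. Applying Jensen's inequality, then (9), then Jensen's inequality over $Z$, we get

$$\begin{aligned}-I(V;Y)&\le\mathbb E\chi(V)+\mathbb E\ln\frac{f(Y)}{\phi(Y-V)}\\&\le\mathbb E\chi(V)+\mathbb E\ln\frac{f(Y)\,\omega(V,Y)}{\phi(Y-V)}\\&\le\mathbb E\chi(V)+\mathbb E\ln\int f(y)\,\omega(V,y)\,dy.\end{aligned}$$

By (10), it follows that

$$\Delta\le\mathbb E\ln\Xi,\qquad \Xi=\mathbb E'\prod_{k=1}^m e^{\Psi(|V_k|,|V'_k|,G_k)},\tag{11}$$

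where

$$\Psi(r,s,g)=j(r)-\frac{\gamma r^2}g+\chi(r)-\chi(s)+\min\{\mu_r,\ 2rs-(1-\epsilon)r^2\}.$$

*Step 3: one coordinate.* Let $\Psi^*=\Psi+\mu$ if exactly one of $r,s$ is strong, and $\Psi^*=\Psi$ otherwise. Define $A_s(g)=\sup_{r\ge0}e^{\Psi^*(r,s,g)}$. We claim that

$$\mathbb EA_s(G)\le1+e^{-2a^2}\qquad\text{for every }s\ge0.\tag{12}$$

Suppose first that $s$ is weak. Use $j(r)\le r^2$, $\chi(r)\le\epsilon r^2$, and $\mu\le\epsilon r^2$ for strong $r$. These give

$$\Psi^*\le2rs+3\epsilon r^2-\gamma r^2/g-\epsilon s^2.$$

For $g\le g_1:=\gamma/(6\epsilon)$, the right side is at most

$$2rs-\frac{\gamma r^2}{2g}-\epsilon s^2\le\frac{2s^2g}\gamma-\epsilon s^2.$$

Since $s^2\le a$ and $\gamma\sim a^2/4$, these gains contribute to $\mathbb EA_s(G)$ at most

$$\frac{e^{-\epsilon s^2}}{1-2s^2/\gamma}\le e^{-\epsilon s^2+4s^2/\gamma}\le1 .$$

For $g>g_1$, the other upper bound in Lemma 2(a) gives

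$$\Psi^*\le a^2+3+g/\gamma+\epsilon a+2\mu\le2a^2+g/2.$$

These gains contribute at most $2e^{2a^2-g_1/2}$. This is below $e^{-2a^2}$ because $g_1/2\sim25a^2/6$.

Suppose next that $s$ is strong. For strong $r$,

$$\Psi^*=\Psi\le T(g).\tag{13}$$

For weak $r$, since $\chi(s)=3\mu$,

$$\Psi^*\le-\mu+r^2(2-\gamma/g)\le-\mu+2a\,\mathbf 1\{g>\gamma/2\}.$$

Lemma 2(b) gives $\mathbb EA_s(G)\le e^{-\eta/2}+e^{-\mu}(1+e^{2a-\gamma/2})\le1$ for large $a$. This proves (12).

The supremum in $A_s$ has removed all dependence on $V$. Independence of the gains now gives $\mathbb E\Xi\le(1+e^{-2a^2})^m$, and part (a) follows from (11) and Jensen's inequality.

*Step 4: the price of a strong coordinate.* Let $B$ and $B'$ be the sets of strong coordinates of $V$ and $V'$. Split the expectation defining $\Xi$ as $\Xi_=+\Xi_{\ne}$, according to whether $B'=B$. If $B'\neq B$, some coordinate has $\Psi=\Psi^*-\mu$. For $m\le e^{2a^2}$, (12) therefore gives

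$$\mathbb E\,\Xi_{\ne}\le e^{1-\mu}.\tag{14}$$

Fix a set $\beta$ with $q_\beta=\Pr(B=\beta)>0$. On the event $B=\beta$, (13) gives $\Xi_=\le q_\beta R_\beta$, where

$$R_\beta=\prod_{k\in\beta}e^{T(G_k)}\cdot\mathbb E'\Big[\prod_{k\notin\beta}A_{|V'_k|}(G_k)\ \Big|\ B'=\beta\Big].$$

If $\beta$ is nonempty, choose $k\in\beta$. By Lemma 2(b) and (12), $aR_\beta\le e^{G_k}R'$, where $R'$ is independent of $G_k$ and has mean at most $e$. Hence $\Pr(aR_\beta>t)\le e/t$, and

$$\mathbb E\left[\mathbf 1\{B=\beta\}\ln(1+a\Xi_=)\right]\le q_\beta\int_0^\infty\frac{\min\{1,e/t\}}{1+t}\,dt\le3q_\beta .$$

On $B\ne\emptyset$, use $\ln\Xi\le-\ln a+\ln(1+a\Xi_=)+a\Xi_{\ne}$. On $B=\emptyset$, use $\ln\Xi\le\Xi_=-1+a\Xi_{\ne}$, together with

$$\mathbb E\left[\mathbf 1\{B=\emptyset\}(\Xi_=-1)\right]\le q_\emptyset(\mathbb ER_\emptyset-1)\le2me^{-2a^2}.$$

Summing over $\beta$ and applying (11) and (14) proves part (b). ∎

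The term $\ln a$ in part (b) matches the one in (7). It is analogous to the half-logarithmic redundancy of exact channel synthesis [11].

*Proof of the converse of Theorem 1.* Take $p=(1-\eta)(\ln\ln W)/W$. Consider a code of length $N$ with uniform message $M$, and let $U_i=(M,Y[1],\dots,Y[i-1])$. Then

$$I(M;Y[1],\dots,Y[N])\le\sum_{i=1}^N I(U_i;Y[i]).$$

By causality, $U_i$ is independent of the gains and noises of time $i$. Fix $i$ and drop it from the notation.

Let $S$ indicate that $V$ has a strong coordinate, and let $\delta=\Pr(S=1)$. We have $I(V;Y)\le h(\delta)+I(V;Y|S)$. Bound the last term using the reference density $\phi^{\otimes W}$ when $S=0$ and $Q^{\otimes W}$ when $S=1$. The appendix shows that $d(r)\le d(0)+r^2$, so $d(r)\le d(0)+j(r)$ for all $r$. Thus

$$I(V;Y)\le h(\delta)+\delta Wd(0)+\mathbb E\sum_k j(|V_k|).$$

Now apply Lemma 3(b) given each value of $U$, with $m=W=e^{(1+o(1))a^2}$, and average:

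$$I(V;Y|U)\ge\mathbb E\sum_kj(|V_k|)-\gamma P+\delta(\ln a-3)-o(1).$$

The $o(1)$ does not depend on the code. With $\lambda=\ln a-3-Wd(0)$, subtraction gives

$$I(U;Y)\le\gamma P+h(\delta)-\lambda\delta+o(1)\le\gamma P+\ln(1+e^{-\lambda})+o(1).$$

Since $\ln a=\frac12\ln\ln W+o(1)$, Lemma 2 gives $\lambda\ge(\eta/2-o(1))\ln\ln W\to\infty$. By Fano's inequality and (4),

$$C(W,P)\le P\left[\Gamma(\ln W)-\tfrac14\ln\ln\ln W-\tfrac14\ln(1-\eta)+\tfrac\eta2\right]+o(1).$$

As $\eta$ can be arbitrarily small, the theorem follows. ∎

## 4 Discussion

A causal transmitter pays the penalty $\ln a$ at every active time. The scheme therefore gathers about $\ln\ln W$ pulses into each active time. Crowding the pulses lowers the information in their positions, and this produces the triple logarithm in (1). With advance knowledge of the gains, a frame can extend over many times and no crowding is needed.

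### 4.1 The non-causal transmitter CSI case

Fix $\zeta>0$, and use the scheme of Section 2 on frames of $\ell=\lceil(\ln\ln W)^2\rceil$ consecutive times. Take

$$m=\ell W,\qquad n=\lceil(1+\zeta)\ell P/2\rceil,\qquad \delta=\frac{\ell P'\gamma}x\to\frac1{1+\zeta}.$$

By symmetry, each time in the frame has mean energy at most $P'$. Since $\ln a=o(\ell)$, dividing (7) by $\ell$ gives the rate $\gamma P+P/4-o(1)$. Here $Wp\to(1+\zeta)P/2$. Using (4) and letting $\zeta\to0$ gives the lower bound in (2).

For the converse, take $p=P/(2W)$ and $\eta\in(0,1)$. Treat a whole codeword of length $N$ as one vector with $m=NW$ coordinates. The reference density $Q^{\otimes m}$ gives

$$I(V;Y)\le m\,d(0)+\mathbb E\sum_kj(|V_k|).$$

The message is independent of the gains, so Lemma 3(a) applies given $M$. Subtracting the resulting bound on $I(V;Y|M)$ yields

$$\frac1NI(M;Y)\le\gamma P+Wd(0)+We^{-2a^2}\le\gamma P+\frac P4+o(1).$$

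Fano's inequality, (4), and $\eta\to0$ complete the proof of the following.

**Theorem 2.** *For i.i.d. Rayleigh fading with non-causal transmitter CSI and no receiver CSI, and for every fixed $P>0$, as $W\to\infty$,*

$$C_{\rm nc}(W,P)=P\,\Gamma(\ln W)+\frac P4\ln\frac{2e}P+o(1).$$

*Consequently $C_{\rm nc}(W,P)-C(W,P)=\frac P4\ln\frac{2e\ln\ln W}{P}+o(1)$.*

### 4.2 Review of the earlier orthogonal scheme

We use the notation of [8, Section 2] in this subsection. A piece of $w$ bands carries one of $T$ messages in $T$ time steps, and it is used for a fraction $\delta$ of the time. Its rate is $\delta(\ln T)/T$.

The choice made there is $\delta=\epsilon T/w$, so the rate is $\epsilon(\ln T)/w$. The claimed rate of about $P$ per piece requires $\ln T\approx Pw/\epsilon$. But $\delta\le1$ forces $T\le w/\epsilon$, and the two requirements are incompatible for large $w$.

Theorem 2 shows that no other code reaches $P\ln W$ either, even with non-causal CSI. The capacity per unit cost formula for discrete channels in [8] is a separate result and is not affected.

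## Appendix: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $Z_1,Z_2$ be the real and imaginary parts of $Z$. They are independent $N(0,\frac12)$ variables, and $\mathbb E|Z_1|=1/\sqrt\pi$. The expansion $\ln I_0(u)=u-\frac12\ln(2\pi u)+O(1/u)$ and (3) give, for $|y|\ge a/4$,

$$\Lambda(y)=2a(|y|-a)-\tfrac12-\tfrac12\ln(|y|/a)+O(a^{-2}).$$

Let $y=a+s+Z$ with $|s|\le a/2$. When $|Z|\le a/4$, we have $\ln(|y|/a)=O((|s|+|Z|)/a)$ and

$$|y|-(a+s+Z_1)=\frac{Z_2^2}{|y|+a+s+Z_1}=\frac{Z_2^2}{2a}\left(1+O\Big(\frac{|s|+|Z|}a\Big)\right).$$

The event $|Z|>a/4$ has probability $e^{-a^2/16}$. On it $|\Lambda(y)|=O(|Z|^2)$, because $0\le\ln I_0(u)\le u$. Hence

$$\Lambda(a+s+Z)=2a(s+Z_1)+Z_2^2-\tfrac12+R,\qquad\mathbb E|R|=O\Big(\frac{1+|s|}a\Big).\tag{15}$$

For (c), use $\ln(1+e^\Lambda)\ge\Lambda^+$, Jensen's inequality over $Z_2$, and $2u^+=u+|u|$.

For (a), write $\ln(1+e^\Lambda)=\Lambda^++\ln(1+e^{-|\Lambda|})$. By (15), $\Lambda(a+Z)/(2a)\to Z_1$ in probability, so the second term has mean $o(1)$ by bounded convergence. Taylor's theorem gives

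$$\mathbb E(2aZ_1+u)^+=a/\sqrt\pi+u/2+O(u^2/a)$$

for every real $u$. Substitute $u=Z_2^2-\frac12$ and average.

For (b), a change of measure gives

$$\mathbb E\ln(1+e^{\Lambda(Z)})=p\,\mathbb E\left[e^{-\Lambda(a+Z)}\ln(1+e^{\Lambda(a+Z)})\right].$$

The function $e^{-u}\ln(1+e^u)$ is bounded, with limits $1$ at $-\infty$ and $0$ at $+\infty$. The last expectation therefore tends to $\Pr(Z_1<0)=\frac12$. ∎

*Proof of Lemma 2.* The bound on $d(0)$ follows from (8) and Lemma 1(b).

The function $F$ increases with $|y|$, and $|r+Z|$ stochastically dominates $|Z|$. Hence $0\le d(r)\le d(0)+r^2$. Keeping only the last summand inside $F$ and using Jensen's inequality gives

$$d(r)\le\ln\frac a{2p}-1+2\ln(3+r^2)+2p\le a^2+3+2r .$$

This proves (a).

For (b), put $c=\frac12\ln(\pi a^2/2)+\eta$. We first show that, uniformly over strong $r$,

$$j(r)-br\le-c-a^{1/4}|r-a|+o(1).\tag{16}$$

If $\sqrt a<r<a/2$, then $j(r)-br\le r(r-b)\le-a^{3/2}/3$. If $r>3a/2$, part (a) gives $j(r)-br\le-ar/4$. Both bounds imply (16) for large $a$.

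It remains to treat $r=a+s$ with $|s|\le a/2$. By (3), (8) and Lemma 1(c), and since $a-b=O(1)$,

$$j(r)-br\le-c-\left[a\left(\mathbb E|s+Z_1|-\tfrac1{\sqrt\pi}\right)-s^2\right]+O(|s|+1/a).$$

For large $a$, the bracket is at least $c_1a\min\{s^2,|s|\}$ with an absolute constant $c_1>0$:

- For $|s|\le4$, this holds because $\mathbb E|s+Z_1|$ is even in $s$ and has a positive continuous second derivative.
- For $4\le|s|\le a/2$, the bracket is at least $a|s|/2-a/\sqrt\pi\ge a|s|/4$.

Finally, $c_1a\min\{s^2,|s|\}\ge2a^{1/4}|s|-O(a^{-1/2})$. This proves (16).

Now use the identity $\gamma r^2/g+g=br+(g-br/2)^2/g$. With $u=g-g_0$, (16) gives, uniformly in $g>0$,

$$T(g)-g\le-c-\rho(g)+o(1),\qquad\rho(g)=\inf_{s\in\mathbb R}\left[a^{1/4}|s|+\frac{(u-bs/2)^2}g\right].$$

Since $\rho\ge0$ and $e^{-c}<\sqrt{2/\pi}/a$, we get $e^{T(g)}\le e^g/a$ for large $a$.

If $|u|\le a^{9/8}$, then $b|u|/g\le a^{1/4}$, and expanding the square gives $\rho(g)\ge u^2/g$.

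If $|u|>a^{9/8}$, then $|u|/g\ge a^{-7/8}$. Separating the cases $|bs|\ge|u|$ and $|bs|<|u|$ gives

$$\rho(g)\ge\min\left\{\frac{a^{1/4}|u|}b,\ \frac{u^2}{4g}\right\}\ge\frac{|u|}{4a^{7/8}}.$$

Therefore

$$\int_0^\infty e^{-\rho(g)}dg\le\sqrt{\pi(g_0+a^{9/8})}+8a^{7/8}e^{-a^{1/4}/4}=(1+o(1))\sqrt{\pi a^2/2}.$$

It follows that $\mathbb Ee^{T(G)}=\int_0^\infty e^{T(g)-g}dg\le e^{-\eta+o(1)}$, which completes the proof of (b). ∎
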